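# Learning sparse Hamiltonians from Gibbs states: the price of a whole range of temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbas et al. (2025) introduced two distances between Hamiltonians. The *temperature-constrained distance* compares Gibbs states at all inverse temperatures up to $B$, and the *time-constrained distance* compares dynamics up to a bounded time. They asked how to learn optimally in these distances from copies of Gibbs states. We study the number of copies needed for $s$-sparse $n$-qubit Hamiltonians of norm at most 1, allowing adaptively chosen temperatures, joint measurements and unlimited computation.

Let $q=\min(n,s)$. For unknown Pauli support, we show that the two distances require
$$\Theta\Big(\frac{sn}{\varepsilon^2}\sqrt{q\ln(1+B/q)}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{s^2n}{\varepsilon^2}\Big)$$
copies, respectively. These bounds hold for large $s\le 2^{n/20}$, for $1\le B\le 2^q$, and at high precision, $2^{-n}\le\varepsilon\le c/\sqrt{sn}$. One temperature needs only $O(sn/\varepsilon^2)$ copies, so the whole range can be polynomially more expensive.

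The overhead persists when the support is known, provided that $n\ge s$, $\varepsilon$ is below a small constant, and $B$ is a large enough polynomial in $s/\varepsilon$. The worst support then costs $\widetilde\Theta(s^{3/2}/\varepsilon^2)$ copies, whereas every commuting support costs $\widetilde O(s^{5/4}/\varepsilon^2)$. Thus noncommutativity alone makes this learning problem polynomially harder.

## 1 Introduction

One reason to learn a Hamiltonian is to predict how a system behaves as it is cooled. Most work on learning from thermal states instead aims to recover the coefficients [AAKS21, HKT22, BLMT24, Ber26], or the state at one temperature [BCE+26]. The first goal is stronger than necessary, and its cost is exponential in the inverse temperature [HKT22]. The second is too weak, because a term that is invisible at one temperature can matter at another.

The temperature-constrained distance of Abbas, Cerrato, Escudero Gutiérrez, Grinko, Mele and Sinha [ACE+25] captures this prediction task. They learn sparse Hamiltonians in this distance, and in its dynamical counterpart, from time evolution. They give no learning lower bound for the temperature-constrained distance, and their second open problem concerns learning in both distances from Gibbs states. We take up that problem.

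> *How many thermal samples does it take to predict a system over a whole range of temperatures?*

We prove matching upper and lower bounds in the regimes stated below. In the worst case, the learner has to pay the full one-temperature price at each of many temperatures, although all the states come from the same $s$ coefficients.

### 1.1 Problem statement

A Hamiltonian $H=\sum_Ph_PP$ on $n$ qubits is *$s$-sparse* if at most $s$ of its Pauli coefficients are nonzero. Write $\rho_H(\beta)=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ and $\mathcal U_{H,t}=e^{-itH}(\cdot)e^{itH}$. The distances of [ACE+25] are
$$d_B(H,H')=\max_{0\le\beta\le B}\tfrac12\|\rho_H(\beta)-\rho_{H'}(\beta)\|_{\rm tr},\qquad d_T(H,H')=\max_{0\le t\le T}\tfrac12\|\mathcal U_{H,t}-\mathcal U_{H',t}\|_\diamond .$$
Throughout, $T>0$ is a constant and $B\ge1$ is a parameter.

> **Learning from Gibbs states.** Let $\mathcal D$ be a known set of at least $s$ non-identity Pauli strings. Let $H$ be $s$-sparse, supported in $\mathcal D$, with $\|H\|_{\rm op}\le1$. Given copies of $\rho_H(\beta)$ at inverse temperatures $\beta\in[0,B]$ of its choice, the learner must output $H'$ with $d(H,H')\le\varepsilon$ with probability at least $0.9$. Here $d$ is $d_B$ or $d_T$.

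The support is *unknown* if $\mathcal D$ contains all non-identity strings, and *known* if $|\mathcal D|=s$.

### 1.2 Main results

The price of a range of temperatures is governed by
$$q=\min(n,s),\qquad \kappa=\sqrt{q\ln(1+B/q)} .$$
For $B\le q$ we have $\kappa=\Theta(\sqrt B)$. The first result combines Theorems 3.4 and 4.3.

**Result 1 (Unknown support).** *Let $s$ be sufficiently large, $s\le2^{n/20}$, $1\le B\le2^q$ and $2^{-n}\le\varepsilon\le c/\sqrt{sn}$, for a small constant $c>0$. Learning in $d_B$ takes $\Theta(\kappa sn/\varepsilon^2)$ copies, and learning in $d_T$ takes $\Theta(s^2n/\varepsilon^2)$ copies. Both lower bounds hold already for diagonal Hamiltonians.*

By rescaling, $B=n$ describes a Hamiltonian of extensive norm at all temperatures above a constant. For $s\ge n$, the factor $\kappa$ is then $\Theta(\sqrt n)$. The same factor appears for 5-local classical Hamiltonians with $s\le n$ (Remark 4.4).

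One might expect the overhead to disappear once the support is known. The second result, which combines Theorems 3.4, 3.5 and 4.5, shows that it does not.

**Result 2 (Known support).** *Let $n\ge s$ be sufficiently large, $\varepsilon\le1/2000$, and $5000\,s^{9/4}/\varepsilon^2\le B\le\operatorname{poly}(s/\varepsilon)$. For learning in $d_B$ with known support:*

1. *Every support can be learned with $\widetilde O(s^{3/2}/\varepsilon^2)$ copies.*
2. *Some support requires $\Omega(s^{3/2}/\varepsilon^2)$ copies.*
3. *Every support of pairwise commuting strings can be learned with $\widetilde O(s^{5/4}/\varepsilon^2)$ copies.*

All our lower bounds allow unlimited quantum memory, arbitrary output Hamiltonians, and copies at inverse temperatures larger than $B$. Our algorithms are not computationally efficient.

### 1.3 Techniques

#### 1.3.1 Upper bounds for learning

As the system cools, it loses at most one unit of energy and $q$ bits of entropy. This implies that bisection finds $O(\kappa+\log B)$ temperatures whose consecutive Gibbs states have constant overlap. We prove that accuracy $\varepsilon$ at these temperatures gives accuracy $O(\varepsilon)$ everywhere in between. In particular, the number of temperatures does not depend on $\varepsilon$.

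For a known commuting support, different temperatures can share information. After a common preprocessing stage, the state at any one temperature is close to one of only $\exp(\widetilde O(s^{3/4}))$ candidates.

#### 1.3.2 Lower bounds for learning

We build a *thermometer*: a classical Hamiltonian with $\Omega(\kappa)$ projectors $W_j$, each of which switches on in its own narrow temperature window. We then add a term $W_j\otimes D$, where $j$ is unknown and $D$ is a signal that is hard to detect. A copy helps to test only $O(1)$ windows, so the learner must repeat the detection task in a constant fraction of them.

With unknown support, $D$ is a sum of random Pauli strings. With known support, we would like to use a rank-one signal $D=UV$, where $U$ and $V$ have $O(s)$ coefficients each. However, $W_jUV$ has about $s^2$ Pauli terms. We therefore generate it as the ground energy of two weakly coupled mediator qubits, using only $O(s)$ fixed Pauli strings. The mediators themselves reveal almost nothing about $j$, $U$ or $V$. This is the only noncommuting part of the construction.

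### 1.4 Relation to previous work

The closest result in our access model is by Bluhm et al. [BCE+26]. Using a net of Hamiltonians, they learn one Gibbs state of a constant-local Hamiltonian with bounded coefficients from $\widetilde O(\operatorname{poly}(n)\beta^2/\varepsilon^4)$ single-copy measurements. The coefficient-learning results [AAKS21, HKT22, BLMT24, Ber26] assume local, bounded-degree interactions and work at a fixed temperature. The lower bounds of [ACE+25], and the later one of Shin and Tong [ST26], concern access to time evolution. We know of no earlier result separating a range of temperatures from a single one, or commuting from noncommuting supports, for this learning problem.

| Support | One Gibbs state | All $\beta\in[0,B]$ |
|---|---|---|
| Unknown | $O(sn/\varepsilon^2)$ | $\Theta(\kappa sn/\varepsilon^2)$ |
| Known, worst case | $\widetilde O(s/\varepsilon^2)$ | $\widetilde\Theta(s^{3/2}/\varepsilon^2)$ |
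| Known, commuting | $\widetilde O(s/\varepsilon^2)$ | $\widetilde O(s^{5/4}/\varepsilon^2)$ |

*Table 1. Numbers of copies. The first row assumes the regime of Result 1, and the others that of Result 2.*

Several of our tools come from earlier work.

- Adaptive cooling schedules of square-root length are due to Štefankovič, Vempala and Vigoda [ŠVV09]; see also [HW20]. Our bisection is a variant of that idea.
- We compare noncommuting states through the distributions of Nussbaum and Szkoła [NS09].
- Our detection bounds use the second-moment method for sparse and rank-one signals [IS03, MRZ15].
- Mediator qubits come from perturbation gadgets [KKR06, OT08].
- The commuting algorithm uses a log-determinant potential, as in linear bandits [APS11], and the Gaussian shift argument behind the dual Sudakov inequality [LT91].

### 1.5 Future work

1. **The commuting exponent.** We do not know whether $5/4$ can be lowered to $1$.
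2. **Low precision.** The lower bound for $d_B$ in Result 1 needs $\varepsilon=O(1/\sqrt{sn})$. For larger errors, our signal changes the free energy of its window by a detectable amount. We have not determined the complexity there.
3. **Moderate temperatures.** The lower bound in Result 2 needs $B=\Omega(s^{9/4}/\varepsilon^2)$. Does the separation hold already for $B=\Theta(s)$?

## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive constants, and $\widetilde O$ hides powers of $\log(sB/\varepsilon)$. We write $\|H\|_{\ell_2}^2=\sum_Ph_P^2$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The affinity, fidelity and Hellinger distance are
$$A(\rho,\sigma)=\operatorname{Tr}\sqrt\rho\sqrt\sigma,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_{\rm tr},\qquad d_{\rm He}(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2=\sqrt{2-2A}.$$
For states, $F^2\le A\le F$ and $\frac12\|\rho-\sigma\|_{\rm tr}\le\sqrt{1-F^2}\le d_{\rm He}$.

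Let $\psi(u)=\min(1,u^2)$, so that $\psi(u+v)\le2\psi(u)+2\psi(v)$. For numbers $p,p'>0$ with $u=\ln(p/p')$,
$$(\sqrt p-\sqrt{p'})^2=(p+p')(1-\operatorname{sech}(u/2))=\Theta\big((p+p')\psi(u)\big).\tag{1}$$
For nonzero vectors $f,g$,
$$\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|g\|.\tag{2}$$

### 2.2 Access model

In each step the learner applies any quantum operation to its memory, announces a classical value $\beta$, and receives one copy of $\rho_H(\beta)$. We count copies in the worst case.

### 2.3 Useful facts and lemmas

**Fact 2.1** ([ACE+25, Section 5]). *We have $d_B(H,H')\le\frac B2\|H-H'\|_{\rm op}$. For traceless $H,H'$ of norm at most 1, we have $d_T(H,H')=\Theta(\|H-H'\|_{\rm op})$.*

**Fact 2.2** (Le Cam–Birgé selection [Bir06]). *Let $\mathcal F$ be a finite set of distributions, one of which is within Hellinger distance $\varepsilon$ of $p$. From $O(\ln(2|\mathcal F|/\delta)/\varepsilon^2)$ samples of $p$, one can select a member within distance $O(\varepsilon)$ of $p$, with probability at least $1-\delta$.*

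We also need the following quantum tool, which is proved in Appendix A. Versions with higher powers of $\log M$ appear in [CL21, BO21].

**Lemma 2.3.** *Let $\rho_1,\dots,\rho_M$ be known full-rank states. Given copies of an unknown $\rho_i$, one can find $j$ with $d_{\rm He}(\rho_i,\rho_j)\le\varepsilon$ with probability at least $1-\delta$. The expected number of copies is $O(\ln(2M/\delta)/\varepsilon^2)$.*

## 3 Upper bounds for learning

Let $\varepsilon\le1/2$ and put
$$\lambda=s\ln(2|\mathcal D|B/\varepsilon).$$
The admissible Hamiltonians contain a $\zeta$-net $\mathcal N$ in operator norm of size at most $(3|\mathcal D|/\zeta)^s$. By Fact 2.1, replacing $H$ by its nearest net point changes the output distribution of an $N$-copy learner by at most $NB\zeta/2$ in total variation.

All our learners use $\operatorname{poly}(|\mathcal D|B/\varepsilon)$ copies. We take $\zeta=(2|\mathcal D|B/\varepsilon)^{-C}$ with $C$ large. We may then assume that $H\in\mathcal N$, where $\ln|\mathcal N|=O(\lambda)$, provided that we succeed with probability $0.95$. It also suffices to achieve error $O(\varepsilon)$ for $\varepsilon$ below a small constant.

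### 3.1 Interpolating between temperatures

Let $H,H'$ have orthonormal eigenvectors $|a\rangle,|b\rangle$ with eigenvalues $E_a,E'_b$. Give the pair $(a,b)$ the weight $|\langle a|b\rangle|^2$, and write $\int$ for the weighted sum over pairs. Then
$$p_\beta(a,b)=\frac{e^{-\beta E_a}}{\operatorname{Tr}e^{-\beta H}},\qquad p'_\beta(a,b)=\frac{e^{-\beta E'_b}}{\operatorname{Tr}e^{-\beta H'}}$$
are probability densities. Any two of these densities have the same affinity as the corresponding Gibbs states. Moreover,
$$u_\beta:=\ln(p_\beta/p'_\beta)=\beta(E'_b-E_a)+c_\beta,\qquad c_\beta=\ln\frac{\operatorname{Tr}e^{-\beta H'}}{\operatorname{Tr}e^{-\beta H}}.\tag{3}$$

**Lemma 3.1.** *If $H,H'$ are traceless with norm at most 1 and $0\le\beta\le1$, then $d_{\rm He}(\rho_H(\beta),\rho_{H'}(\beta))=\Theta(\beta\|H-H'\|_{\ell_2})$.*

*Proof.* Both densities are within a factor $e^2$ of $2^{-n}$. By (1), the squared distance is of order
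$$2^{-n}\!\int u_\beta^2=2^{-n}\|\beta(H'-H)+c_\beta I\|_2^2=\beta^2\|H-H'\|_{\ell_2}^2+c_\beta^2 .$$
By the mean value theorem, $c_\beta=\beta\operatorname{Tr}[\rho_{H''}(\beta)(H-H')]$ for some $H''$ on the segment from $H$ to $H'$. Hence $|c_\beta|\le e^2\beta\|H-H'\|_{\ell_2}$. ∎

The next lemma needs no bound on the norms.

**Lemma 3.2.** *Let $0<\beta_0<\beta_1\le2\beta_0$. Suppose that, for each of $H$ and $H'$, the Gibbs states at $\beta_0$ and $\beta_1$ have affinity at least $1/2$. If $d_{\rm He}(\rho_H(\beta),\rho_{H'}(\beta))\le\varepsilon$ at both endpoints, then it is $O(\varepsilon)$ on all of $[\beta_0,\beta_1]$.*

*Proof.* Use subscripts $0,1$ for the endpoints. By (1), $\int(p_i+p_i')\psi(u_i)=O(\varepsilon^2)$ for $i=0,1$.

By (3), $c_*=u_1-(\beta_1/\beta_0)u_0$ is a constant, and $\psi(c_*)\le2\psi(u_1)+8\psi(u_0)$. Integrate this inequality against $\min(p_0,p_1)$. By Cauchy–Schwarz, that function has mass at least $\frac12(\int\sqrt{p_0p_1})^2\ge\frac18$, so $\psi(c_*)=O(\varepsilon^2)$. Since $u_0=(\beta_0/\beta_1)(u_1-c_*)$, we obtain
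$$\int(p_0+p_0'+p_1+p_1')\,\psi(u_0)=O(\varepsilon^2).\tag{4}$$

Let $\beta=(1-\alpha)\beta_0+\alpha\beta_1$. Then $p_\beta=p_0^{1-\alpha}p_1^\alpha/z(\alpha)$, where $z$ is log-convex, $z(0)=z(1)=1$ and $z(1/2)\ge1/2$. It follows that $z(\alpha)\ge z(1/2)^2\ge1/4$, so $p_\beta\le4(p_0+p_1)$. Likewise $p'_\beta\le4(p'_0+p'_1)$. Putting $v=(\beta/\beta_0)u_0$, we get from (4) that $\int(p_\beta+p'_\beta)\psi(v)=O(\varepsilon^2)$.

Therefore the functions
$$f=\sqrt{p_\beta}\,\min(1,e^{-v/2}),\qquad f'=\sqrt{p'_\beta}\,\min(1,e^{v/2})$$
are within $O(\varepsilon)$ in $L^2$ of $\sqrt{p_\beta}$ and $\sqrt{p'_\beta}$, respectively. Their ratio $e^{(u_\beta-v)/2}$ is constant by (3), so they have the same normalisation. Now apply (2) to each. ∎

### 3.2 Choosing the temperatures

Suppose that we can request an estimate $\hat\rho(\beta)$ within Hellinger distance $\varepsilon\le1/100$ of $\rho_H(\beta)$.

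> **Algorithm 1.**
> 1. Let $K=\lceil\log_2B\rceil$ and $\beta_k=2^{-k}B$. Request estimates at $\beta_0,\dots,\beta_K$, and form the intervals $[\beta_k,2\beta_k]$ for $1\le k\le K$.
> 2. While some interval has endpoint estimates at Hellinger distance more than $1/2$, bisect it and request an estimate at its midpoint.
> 3. Output any $H'\in\mathcal N$ with $d_{\rm He}(\rho_{H'}(\beta),\hat\rho(\beta))\le\varepsilon$ at all requested $\beta$.

**Lemma 3.3.** *If all estimates are accurate, Algorithm 1 outputs $H'$ with $d_B(H,H')=O(\varepsilon)$. It makes $O(\kappa+\log B)$ requests, all from a set $\Gamma$ of size $O(q\log 2B)$ that does not depend on $H$.*

*Proof.* **Correctness.** Step 3 is feasible because $H\in\mathcal N$. On each final interval, the two endpoint states of $H$ are within distance $0.52$, and so are those of $H'$. Their affinities thus exceed $1/2$, and Lemma 3.2 applies. Lemma 3.1 covers $[0,\beta_K]$, since $\beta_K\le1$.

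**Complexity analysis.** Let $E(\beta)$ and $S(\beta)$ be the energy and entropy of $\rho_H(\beta)$. The energy decreases from $0$ and stays at least $-1$.

The entropy decreases by at most $q\ln2$. This is clear if $q=n$. If $q=s$, note that $\rho_H(\beta)$ is supported on the at most $2^s$ Pauli strings that are products of terms of $H$. Each coefficient is at most $2^{-n}$ in absolute value, so $\|\rho_H(\beta)\|_{\rm op}\le2^{s-n}$.

Put $e_k=E(\beta_k)-E(2\beta_k)$. Since $dS=\beta\,dE$,
$$\sum_ke_k\le1,\qquad\sum_k\beta_ke_k\le q.\tag{5}$$

The function $\Phi(\beta)=\ln\operatorname{Tr}e^{-\beta H}$ is convex with derivative $-E$. Hence, for $\beta<\beta'$,
$$-\ln A(\rho_H(\beta),\rho_H(\beta'))=\tfrac{\Phi(\beta)+\Phi(\beta')}2-\Phi\big(\tfrac{\beta+\beta'}2\big)\le\tfrac14(\beta'-\beta)(E(\beta)-E(\beta')).$$
A bisected interval has true endpoint distance at least $0.48$. Its length times its energy drop therefore exceeds $1/3$.

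Inside $[\beta_k,2\beta_k]$, the number of bisections at depth $i$ is thus at most $\min(2^i,3\beta_ke_k2^{-i})$. Summing over $i$ gives $O(\sqrt{\beta_ke_k})$. By Cauchy–Schwarz and (5),
$$\Big(\sum_k\sqrt{\beta_ke_k}\Big)^2\le\sum_k(q+\beta_k)e_k\cdot\sum_k\frac{\beta_k}{q+\beta_k}\le2q\cdot2\int_0^B\frac{d\beta}{q+\beta}=4\kappa^2 .$$
Finally, a bisection at depth $i$ requires $2^i\le3q$, which gives the set $\Gamma$. ∎

### 3.3 Putting everything together

**Theorem 3.4.** *Let $B\ge1$, $\varepsilon\le1/2$ and $\lambda=s\ln(2|\mathcal D|B/\varepsilon)$. One can learn*

1. *a single state $\rho_H(\beta)$, $\beta\le B$, to trace distance $\varepsilon$ with $O(\lambda/\varepsilon^2)$ copies;*
2. *$H$ to error $\varepsilon$ in $d_B$ with $O((\kappa+\log B)\lambda/\varepsilon^2)$ copies;*
3. *$H$ to error $\varepsilon$ in $d_T$ with $O(s\lambda/\varepsilon^2)$ copies.*

*Proof.* For item 1, apply Lemma 2.3 to the Gibbs states of $\mathcal N$.

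For item 2, use that procedure in Algorithm 1 with $\delta=1/(100|\Gamma|)$. Give up if the requests violate the bounds of Lemma 3.3.

For item 3, apply Lemma 2.3 at $\beta=1$ with accuracy $\varepsilon/\sqrt s$. Lemma 3.1 gives $\|H-H'\|_{\rm op}\le\sqrt{2s}\,\|H-H'\|_{\ell_2}=O(\varepsilon)$, and Fact 2.1 finishes the argument.

In each case, stop at 100 times the bound on the expected number of copies. This adds at most $0.01$ to the failure probability. ∎

If $B\le2^q$, then $\ln B\le\ln\min(B,q)+\ln(1+B/q)=O(\kappa)$. If also $\varepsilon\ge2^{-n}$, then $\lambda=O(sn)$. This gives the upper bounds of Result 1. For known support, $\lambda=\widetilde O(s)$ and $\kappa=\widetilde O(\sqrt s)$, which gives item 1 of Result 2.

### 3.4 An improvement for commuting supports

**Theorem 3.5.** *Let $B\ge1$ and $\varepsilon\le1/2$. If $\mathcal D$ consists of $s$ pairwise commuting strings, then $s^{5/4}\varepsilon^{-2}\operatorname{polylog}(sB/\varepsilon)$ copies suffice to learn $H$ in $d_B$.*

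*Proof.* Measure every copy in a common eigenbasis of $\mathcal D$. The outcome $y$ has distribution
$$p_{\beta,h}(y)\propto e^{-\beta\langle h,\varphi(y)\rangle},$$
where $\varphi(y)\in\{\pm1\}^s$ is known and the coefficient vector has Euclidean norm $|h|\le1$. A *difference vector at $\beta$* is $v=\beta(\varphi(y)-\varphi(y'))$, for two independent samples $y,y'$.

Put $L=\lceil C\ln(2sB/\varepsilon)\rceil$ and $k=\lceil s^{1/4}L/\varepsilon^2\rceil$. Below, "with high probability" means with failure probability $O(2^{-L})$. There are polynomially many such events, so for large $C$ they all hold with probability $0.95$.

**Stage 1: collecting directions.** Start with $G=I_s$ and go through the temperatures $\beta\in\Gamma$. Draw a batch of $k$ difference vectors at $\beta$ and let $Q=\sum_iv_iv_i^\top$.

- If $\det(G+Q)\ge e^{k\varepsilon^2}\det G$, *keep* the batch: replace $G$ by $G+Q$, and draw another batch at $\beta$.
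- Otherwise, set $Q_\beta=Q$ and move to the next temperature.

Since $|v|^2\le4B^2s$, after $r$ kept batches we have $rk\varepsilon^2\le\ln\det G\le s\ln(1+4B^2rk)$. Thus $rk=\widetilde O(s/\varepsilon^2)$ and $r=\widetilde O(s^{3/4})$ always. This stage uses $2k(r+|\Gamma|)=\widetilde O(s^{5/4}/\varepsilon^2)$ copies.

Let $\operatorname{lev}_\beta(G)=\mathbb E_v\min(1,v^\top G^{-1}v)$, where $v$ is a fresh difference vector at $\beta$. From now on, $G$ is the final matrix and $G_\beta=G+Q_\beta$. We claim that, with high probability,
$$\operatorname{lev}_\beta(G_\beta)\le6\varepsilon^2,\qquad\det G_\beta\le e^{k\varepsilon^2}\det G.\tag{6}$$

To see this, consider one batch. Let $G^{(i)}$ be the matrix at its start plus its first $i$ outer products, and put $X_i=\min(1,v_i^\top(G^{(i-1)})^{-1}v_i)$. The matrix determinant lemma gives
$$\ln\big(\det G^{(k)}/\det G^{(0)}\big)\ge\tfrac12\sum_iX_i .$$
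The conditional mean of $X_i$ is $\mu_i=\operatorname{lev}_\beta(G^{(i-1)})\ge\operatorname{lev}_\beta(G^{(k)})$. As $X_i\in[0,1]$, the process $\exp\sum_i(\mu_i/2-X_i)$ is a supermartingale. So with high probability $\frac k2\operatorname{lev}_\beta(G^{(k)})\le\sum_iX_i+L$.

For a batch that is not kept, the right side is at most $3k\varepsilon^2$. Later increases of $G$ can only decrease $\operatorname{lev}_\beta(G+Q_\beta)$ and $\det(G+Q_\beta)/\det G$. This proves (6).

**Stage 2: a common estimate.** Let $n_\beta$ be the number of kept vectors at $\beta$, and let $M=\lceil s^{1/4}\rceil$. Draw $Mn_\beta$ fresh samples at each $\beta$, which costs $\widetilde O(s^{5/4}/\varepsilon^2)$ copies. Let $\hat h\in\mathcal N$ maximise their likelihood.

Markov's inequality, applied to the square root of the likelihood ratio, shows that a fixed $h'$ is at least as likely as $h$ with probability at most $\prod_\beta A(p_{\beta,h},p_{\beta,h'})^{Mn_\beta}$. By a union bound, with high probability,
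$$\sum_\beta n_\beta\,d_{\rm He}^2(p_{\beta,h},p_{\beta,\hat h})\le2(\ln|\mathcal N|+L)/M=\widetilde O(s^{3/4}).\tag{7}$$

Put $x=h-\hat h$. For a difference vector $v$, the number $\langle x,v\rangle$ is a difference of two values of $\ln(p_{\beta,h}/p_{\beta,\hat h})$. By (1), a fresh $v$ therefore satisfies $\mathbb E\,\psi(\langle x,v\rangle)=O(d_{\rm He}^2(p_{\beta,h},p_{\beta,\hat h}))$. We claim that, with high probability,
$$\sum_{v\text{ kept}}\psi(\langle x,v\rangle)\le\Delta\qquad\text{for a known }\Delta=\widetilde O(s^{3/4}).\tag{8}$$

The counts $n_\beta$ depend on the kept vectors, so this needs an argument. Imagine that each stage reads its samples from its own infinite list at each temperature. Fix a count vector $(n_\beta)$. The first $n_\beta$ vectors on the Stage 1 lists are then independent of each other and of the estimate $\hat h$ computed with these counts. By a Chernoff bound, their sum in (8) exceeds twice its conditional mean plus $\tau$ with probability at most $e^{-\tau}$.

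There are only $(|\Gamma|+1)^{\widetilde O(s^{3/4})}$ possible count vectors, because $r=\widetilde O(s^{3/4})$. A union bound with $\tau=\widetilde O(s^{3/4})$, followed by (7), proves (8).

**Stage 3: a short list for each temperature.** Let $V$ have the kept vectors as rows, so that $G=I+V^\top V$. Round the entries of $Vx$ towards zero to obtain an integer vector $a$. By (8), $a$ has at most $\Delta$ nonzero entries, and $|Vx-a|^2\le\Delta$. Its entries are bounded by $4B\sqrt s$, so $a$ lies in a known set of size $\exp(\widetilde O(s^{3/4}))$.

Put $x'=x-G^{-1}V^\top a=G^{-1}\big(x+V^\top(Vx-a)\big)$. If $\bar V$ stacks $I$ on top of $V$, then $\bar VG^{-1}\bar V^\top$ is an orthogonal projection. Hence
$$x'^\top Gx'\le|x|^2+|Vx-a|^2\le4+\Delta.\tag{9}$$

Fix $\beta\in\Gamma$ and write $p=p_{\beta,h}$. For a reference outcome $y_0$, define
$$v(y)=\beta(\varphi(y)-\varphi(y_0)),\qquad\sigma^2(y)=v(y)^\top G_\beta^{-1}v(y),\qquad\mathcal R(y_0)=\{y:\sigma^2(y)\le1\}.$$
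Draw $L$ samples from $p$. By (6) and Markov's inequality, with high probability one of them is a $y_0$ with $\mathbb E_{y\sim p}\min(1,\sigma^2(y))\le12\varepsilon^2$. For that $y_0$, let
$$f_\xi(y)=\sqrt{p(y)}\,e^{-\langle\xi,v(y)\rangle/2}\,\mathbf 1[y\in\mathcal R(y_0)].$$
A centred Gaussian $g$ of variance $\sigma^2\le1$ has $\mathbb E(e^{-g/2}-1)^2\le\sigma^2$. So $\mathbb E\|f_\xi-\sqrt p\|^2\le12\varepsilon^2$ for $\xi\sim N(0,G_\beta^{-1})$. The symmetric set
$$\mathcal S=\{\xi:\ \|f_\xi-\sqrt p\|\le7\varepsilon\ \text{ and }\ \|f_{-\xi}-\sqrt p\|\le7\varepsilon\}$$
thus has measure at least $1/2$ under this Gaussian. By (2), for $\xi\in\mathcal S$ the distribution $p_{\beta,h+\xi}$ conditioned on $\mathcal R(y_0)$ is within Hellinger distance $14\varepsilon$ of $p$.

Let $\gamma=N(0,G^{-1})$. Comparing densities and using (6) gives $\gamma(\mathcal S)\ge\frac12e^{-k\varepsilon^2/2}$. By symmetry of $\mathcal S$ and (9),
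$$\gamma(x'+\mathcal S)=e^{-x'^\top Gx'/2}\int_{\mathcal S}\cosh(x'^\top G\xi)\,d\gamma(\xi)\ge\exp(-\widetilde O(s^{3/4})).$$

Now draw $\exp(\widetilde O(s^{3/4}))$ vectors $\xi$ from $\gamma$, which uses no copies. With high probability one lies in $x'+\mathcal S$, and for it $\hat h+G^{-1}V^\top a+\xi\in h+\mathcal S$.

List the distributions $p_{\beta,\hat h+G^{-1}V^\top a+\xi}$ conditioned on $\mathcal R(y_0)$, over all possible $a$ and all drawn $\xi$ and $y_0$. This list has size $\exp(\widetilde O(s^{3/4}))$ and contains a $14\varepsilon$-approximation of $p$. By Fact 2.2, we learn $p$ to accuracy $O(\varepsilon)$ with high probability from $\widetilde O(s^{3/4}/\varepsilon^2)$ further copies.

**Complexity analysis.** Run Stages 1 and 2 once. Then answer the $\widetilde O(\sqrt s)$ requests of Algorithm 1 using Stage 3. The total is $\widetilde O(s^{5/4}/\varepsilon^2)$ copies. ∎

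## 4 Lower bounds for learning

In this section the learner may request any $\beta\ge0$. Our hard instances have norm at most $1/2$ and may contain an identity term. Removing that term leaves the norm at most 1 and changes neither the Gibbs states nor the distances.

### 4.1 The thermometer

Fix positive integers $m,\ell$, a coupling $J\in[1,\ell]$ and a scale $b>0$. For $j\in[m]$, put $b_j=be^{-j/\ell}$. A *module at $b_j$* has one flag qubit and $\ell$ bath qubits, with Hamiltonian
$$\frac1{b_j}\,|1\rangle\langle1|_{\rm flag}\otimes\sum_{i=1}^\ell(JZ_i+\ln\cosh J).$$
The thermometer $H_0$ consists of two disjoint modules at each $b_j$. It has at most $4m\ell$ qubits and at most $6m\ell$ Pauli terms, and
$$\|H_0\|_{\rm op}\le\sum_j4\ell J/b_j\le8J\ell^2e^{m/\ell}/b.\tag{10}$$

Let $W_j=(I-Z\otimes Z)/2$ act on the two flags at $b_j$. It projects onto the event that they disagree. At $\beta=tb_j$, the odds that such a flag equals 1 are $e^{\ell\gamma(t)}$, where
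$$\gamma(t)=\ln\cosh(Jt)-t\ln\cosh J .$$
Hence $W_j=1$ with probability
$$w(t)=\frac{2e^{\ell\gamma(t)}}{(1+e^{\ell\gamma(t)})^2}\le\frac12,\qquad w(1)=\frac12 .$$
The weight
$$\omega(t)=w(t)\,t^2(1+J|t-1|)^2e^{t/20}$$
will bound how useful one copy is for testing window $j$. The next lemma says that the total over all windows is bounded.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that $\sum_j\omega(\beta/b_j)\le C_1$ for every $\beta\ge0$.*

*Proof.* The function $\gamma$ is convex and vanishes at $0$ and $1$. Since $(\ln\cosh J)/J$ is increasing,
$$\gamma\big(\tfrac1{2J}\big)\le\ln\cosh\tfrac12-\tfrac12\ln\cosh1<-\tfrac1{12}.$$
Convexity then gives $|\gamma(t)|\ge\frac1{12}\min(Jt,|t-1|)$ for all $t\ge0$. Also $w(t)\le2e^{-\ell|\gamma(t)|}$.

Assume $\beta>0$ and put $t_j=\beta/b_j$. If $t_j\le1/2$, then
$$\omega(t_j)=O\big(J^2t_j^2(e^{-\ell Jt_j/12}+e^{-\ell/24})\big).$$
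Each interval $[y,ey)$ contains at most $\ell$ of the $t_j$. These terms therefore sum to $O(1/\ell+\ell^3e^{-\ell/24})=O(1)$.

If $t_j>1/2$, put $y_j=\ell(t_j-1)$. Then $\omega(t_j)=O((1+|y_j|)^4e^{-|y_j|/30})$. These $y_j$ are at least $1/2$ apart, so their terms also sum to $O(1)$. ∎

### 4.2 Hiding a signal in one window

Add a signal register on which $H_0$ acts trivially. Let $D_x$ be diagonal operators on it, indexed by a random key $x$, and define
$$H_{j,x}=H_0+b_j^{-1}\,W_j\otimes D_x,\qquad\phi_{x,t}=e^{-tD_x}-1.$$
We view diagonal operators as functions of the basis state $z$, and write $\mathbb E_z$ for the uniform average.

**Lemma 4.2.** *Suppose that $K(x,x')\ge0$ and $R>0$ satisfy the following, where (a) and (b) hold for all $x,x'$ and $t\ge0$:*

*(a) $\mathbb E_z[\phi_{x,t}]\cdot\mathbb E_z[\phi_{x',t}]\ge0$;*

*(b) $\mathbb E_z[\phi_{x,t}\phi_{x',t}]\le t^2(1+J|t-1|)^2e^{t/20}K(x,x')$;*

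*(c) $\mathbb E\,e^{RK(x,x')}\le2$ for independent keys $x,x'$.*

*Then any test that accepts $H_0$ and rejects every $H_{j,x}$, each with probability at least $0.8$, uses $\Omega(mR)$ copies.*

*Proof.* All the states are diagonal. We may therefore assume that the test receives classical samples, at adaptively chosen $\beta_1,\dots,\beta_N$. Write $\mathbb E_0$ for expectation under $H_0$. By Lemma 4.1, some $j$ satisfies
$$\mathbb E_0\sum_i\omega(\beta_i/b_j)\le C_1N/m .$$
Fix this $j$. Modify the test to stop and reject just before a request would take this sum above $R/4$. The new test still rejects each $H_{j,x}$ with probability at least $0.8$. By Markov's inequality, it rejects $H_0$ with probability at most $0.2+4C_1N/(mR)$.

Consider one sample at $\beta=tb_j$. Abbreviate $w=w(t)$, $\phi_x=\phi_{x,t}$ and $\bar\phi_x=\mathbb E_z\phi_x\ge-1$. The likelihood ratio of $H_{j,x}$ to $H_0$ is $L_x=(1+W_j\phi_x)/(1+w\bar\phi_x)$. Using (a), (b) and $w\le1/2$,
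$$\mathbb E_0[L_xL_{x'}]=1+\frac{w\,\mathbb E_z[\phi_x\phi_{x'}]-w^2\bar\phi_x\bar\phi_{x'}}{(1+w\bar\phi_x)(1+w\bar\phi_{x'})}\le e^{4\omega(t)K(x,x')}.$$
So the product of $L_xL_{x'}e^{-4\omega K}$ over the samples is a supermartingale under $H_0$.

Let $\mathbf L_x$ be the likelihood ratio of the new test's transcript. Its total weight $\sum\omega$ never exceeds $R/4$, so $\mathbb E_0[\mathbf L_x\mathbf L_{x'}]\le e^{RK(x,x')}$. By (c), the mixture over $x$ has $\chi^2$-divergence at most 1 from the transcript under $H_0$. Their total variation distance is thus at most $1/2$, and
$$0.8\le0.2+\frac{4C_1N}{mR}+\frac12 .$$
Hence $N\ge mR/(40C_1)$. ∎

If every alternative is more than $2\varepsilon$ from $H_0$, a learner yields such a test: accept when its output is within $\varepsilon$ of $H_0$.

### 4.3 Unknown support lower bound

**Theorem 4.3.** *Let $s$ be sufficiently large, $s\le2^{n/20}$ and $\varepsilon\le c/\sqrt{sn}$. Learning diagonal $s$-sparse Hamiltonians of norm at most 1 and unknown support requires $\Omega(s^2n/\varepsilon^2)$ copies in $d_T$. For $1\le B\le2^q$, it requires $\Omega(\kappa sn/\varepsilon^2)$ copies in $d_B$.*

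*Proof.* We use a thermometer with $J=1$.

**The signal.** Put $d=\lfloor n/5\rfloor$ and $k=\lfloor s/4\rfloor$. Consider the $2^d$ vectors $(1,a,a^3)\in\mathbb F_2^{2d+1}$ with $a\in\mathbb F_{2^d}$, as in the BCH code. No four distinct ones sum to zero, because in characteristic 2
$$a_1^3+a_2^3+a_3^3+(a_1+a_2+a_3)^3=(a_1+a_2)(a_1+a_3)(a_2+a_3).$$
Form $k$ disjoint blocks of $p=\lfloor2^d/k\rfloor$ such vectors. The key $x$ chooses one uniformly random vector $x_i$ from each block. On $2d+1\le n/2$ qubits, set
$$g_x(z)=\frac1{\sqrt k}\sum_{i=1}^k(-1)^{x_i\cdot z},\qquad D_x=\eta g_x,\qquad0<\eta\le\frac1{40\sqrt{kn}} .$$
Then $\mathbb E_zg_x^2=1$ and $\mathbb E_zg_x^4\le3$. Also $\mathbb E_z[g_xg_{x'}]=o(x,x')/k$, where $o(x,x')$ counts the indices with $x_i=x_i'$. Flipping the first bit of $z$ negates every $g_x$.

**Hardness of detection.** By this symmetry, $\mathbb E_z\phi_{x,t}=\mathbb E_z\cosh(t\eta g_x)-1\ge0$, which gives (a). With $y=t\eta g_x$ and $y'=t\eta g_{x'}$, symmetry and Taylor's theorem give
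$$\mathbb E_z[\phi_{x,t}\phi_{x',t}]=\mathbb E_z[\sinh y\sinh y'+(\cosh y-1)(\cosh y'-1)]\le t^2\eta^2\frac{o(x,x')}k+Ct^4\eta^4e^{2t\eta\sqrt k}.$$
So (b) holds with $K=\eta^2o(x,x')/k+C\eta^4$.

The overlap $o$ is binomial with parameters $k$ and $1/p$. For $R=c'kn/\eta^2$, it follows that
$$\mathbb E\,e^{RK}\le\exp\big(Cc'kn\eta^2+(k/p)e^{c'n}\big).$$
Here $kn\eta^2\le1$ and $k/p\le4\cdot2^{-n/10}$. Thus (c) holds for a small constant $c'$. By Lemma 4.2, testing needs
$$N=\Omega(msn/\eta^2).\tag{11}$$

**Separation.** Let $\beta=tb_j$ with $t\le1$. The observable $W_j\operatorname{sgn}(g_x)$ has mean $0$ under $H_0$. Under $H_{j,x}$, its mean is
$$-\frac{w(t)\,\mathbb E_z\sinh(t\eta|g_x|)}{1+w(t)\,\mathbb E_z\phi_{x,t}} .$$
The denominator is at most $\cosh(1/40)$, and Hölder's inequality gives $\mathbb E_z|g_x|\ge1/\sqrt3$. Therefore
$$\tfrac12\|\rho_{H_0}(\beta)-\rho_{H_{j,x}}(\beta)\|_{\rm tr}\ge w(t)\,t\eta/4.\tag{12}$$

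**Choice of parameters.** The signal adds $2k\le s/2$ Pauli terms. By (10), the Hamiltonians fit on $n$ qubits, are $s$-sparse and have norm at most $1/2$ whenever
$$12m\ell\le q,\qquad18\ell^2e^{m/\ell}\le b.\tag{13}$$
Since $s$ is large and $s\le2^{n/20}$, we may assume $q\ge100$.

*For $d_B$ with $B\ge100$,* take $b=B$ and $m=r\ell$, where
$$r=\Big\lceil\tfrac1{24}\ln(1+B/q)\Big\rceil,\qquad\ell=\Big\lfloor\sqrt{\min\big(\tfrac q{12r},\tfrac B{18e^r}\big)}\Big\rfloor .$$
Then (13) holds. The assumption $B\le2^q$ gives $12r\le q$. The bound $e^r\le e(1+B/q)$ gives $B/(18e^r)\ge\min(B,q)/100$. Hence $\ell\ge1$ and
$$m^2=\Omega(r\min(B,q))=\Omega(\kappa^2).$$
Take $\eta=17\varepsilon$. Then (12) at $t=1$ gives $d_B(H_0,H_{j,x})>2\varepsilon$, and (11) is the claimed bound.

*For $d_B$ with $1\le B<100$,* we have $\kappa=O(1)$. Take $m=\ell=1$ and $b=100$. At $\beta=1$, the right side of (12) is $\Omega(\eta)$, so $\eta=C\varepsilon$ suffices.

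*For $d_T$,* again take $m=\ell=1$ and $b=100$. The difference $H_{1,x}-H_0$ is traceless with norm $\eta\sqrt k/b_1$. By Fact 2.1, $\eta=C\varepsilon/\sqrt k$ gives $d_T>2\varepsilon$. Then (11) becomes $\Omega(s^2n/\varepsilon^2)$. ∎

**Remark 4.4 (Local Hamiltonians).** For large $s\le n$ and $B\le2^q$, replace the BCH vectors by all weight-3 vectors on $\lfloor n/2\rfloor$ bits. Flipping all bits negates $g_x$, Bonami's inequality gives $\mathbb E_zg_x^4\le9^3$, and $k/p=O(1/n)$. The same proof, with $R=c'k\ln n/\eta^2$ and different constants, gives $\Omega(\kappa s\log n/\varepsilon^2)$ copies for $\varepsilon\le c/\sqrt{s\log n}$. The Hamiltonians are now 5-local. Theorem 3.4, with $\mathcal D$ the set of 5-local strings, matches this bound when $B/\varepsilon\le\operatorname{poly}(n)$.

### 4.4 Known support lower bound

**Theorem 4.5.** *Let $n\ge s$ be sufficiently large, $\varepsilon\le1/2000$ and $B\ge5000\,s^{9/4}/\varepsilon^2$. There is a set $\mathcal D$ of $s$ Pauli strings for which learning in $d_B$ requires $\Omega(s^{3/2}/\varepsilon^2)$ copies.*

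*Proof.* Use the thermometer with $m=\ell=J=\lfloor\sqrt s/4\rfloor$ and $b=B$. Put
$$\eta=50\varepsilon\le\tfrac1{40},\qquad\theta=\varepsilon s^{-3/4}.$$
We first construct a hard diagonal family that has too many terms. We then imitate it on a small noncommuting support.

**A rank-one signal.** Let $k$ be the power of two in $(s/32,s/16]$. The signal register has basis states $z=(\sigma,i,i')\in\{\pm1\}\times[k]\times[k]$. The key is a uniformly random pair $x=(u,v)$ of vectors in $\{\pm1\}^k$. Define
$$U(z)=\sigma u_i,\qquad V(z)=v_{i'},\qquad D_x=\eta\,UV+\ln\cosh\eta .$$
Each of $U,V$ is a combination of $k$ fixed $Z$-strings. The constant in $D_x$ cancels the signal's free energy at the centre of its window. Indeed,
$$\phi_{x,t}=(\alpha_t-1)-\alpha_t'\,UV,\qquad\alpha_t=\frac{\cosh t\eta}{(\cosh\eta)^t},\qquad\alpha'_t=\frac{\sinh t\eta}{(\cosh\eta)^t},$$
so $\mathbb E_z\phi_{x,t}=\alpha_t-1$ vanishes at $t=1$. It does not depend on $x$, which gives (a).

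The function $\ln\alpha_t$ vanishes at $t=0$ and $t=1$, and its second derivative lies in $[0,\eta^2]$. Hence $|\ln\alpha_t|\le\eta^2t|t-1|/2$. As $\alpha_t\le e^{t\eta}$, we get $|\alpha_t-1|\le\eta^2t|t-1|e^{t\eta}$. Also $\alpha'_t\le t\eta e^{t\eta}$. Since
$$\mathbb E_z[\phi_{x,t}\phi_{x',t}]=(\alpha_t-1)^2+\alpha_t'^{\,2}\,\frac{\langle u,u'\rangle\langle v,v'\rangle}{k^2},$$
condition (b) holds with
$$K=\frac{\eta^4}{J^2}+\eta^2\,\frac{\langle u,u'\rangle^2+\langle v,v'\rangle^2}{2k^2}.$$

A sum $S$ of $k$ independent signs satisfies $\mathbb E\,e^{c'S^2/(2k)}\le(1-c')^{-1/2}$ for $0<c'<1$. Also $k/J^2=O(1)$. Thus (c) holds with $R=c'k/\eta^2$ for small $c'$. By Lemma 4.2, testing $H_0$ against the $H_{j,x}$ needs
$$\Omega(mR)=\Omega(s^{3/2}/\varepsilon^2)\quad\text{copies}.\tag{14}$$
At $\beta=b_j$, the likelihood ratio is $1-W_jUV\tanh\eta$. The two Gibbs states there are at trace distance $\frac14\tanh\eta\ge10\varepsilon$.

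**The mediators.** Add two qubits, with projectors $\nu_1,\nu_2$ onto $|1\rangle$ and bit flips $X_1,X_2$. Define
$$\widetilde H_0=H_0+\tfrac18(\nu_1+\nu_2),$$
$$\widetilde H_{j,x}=H_0+\mu W_j+\tfrac18\Big[(1+\xi W_j)\nu_1+\nu_2+\theta\,\tfrac{U+V}2X_1+\theta\,\tfrac{U-V}2X_2\Big].$$
Here $\mu=(\ln\cosh\eta-\eta)/b_j$, and $\xi\in[0,\theta]$ is chosen below.

Over all $j$ and $x$, these Hamiltonians use at most $6\ell^2+2m+2+4k\le s$ Pauli strings. Let $\mathcal D$ be any set of $s$ non-identity strings containing them. The Hamiltonians act on at most $s$ qubits and, by (10), have norm at most $1/2$.

For $a\ge1$, the one-qubit operator $a\nu\pm\theta X$ has eigenvalues $-f(a)$ and $a+f(a)$, where
$$f(a)=\tfrac12\big(\sqrt{a^2+4\theta^2}-a\big)\le\theta^2 .$$
A rotation by an angle at most $\theta$ diagonalises it.

Fix a basis state of all qubits other than the mediators. If $UV=1$, only the first mediator is coupled, with $a=1+\xi W_j$. If $UV=-1$, only the second is coupled, with $a=1$. The ground energy of the term $\frac18[\cdots]$ is therefore exactly
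$$-\frac{f(1)}8+\frac{f(1)-f(1+\xi)}{16}\,W_j(1+UV).$$

For $a\in[1,1+\theta]$, we have $-f'(a)\ge\theta^2/(a^2+4\theta^2)\ge\theta^2/2$. The assumption on $B$ gives $\eta/b_j\le e\eta/B\le\theta^3/32$. So we can choose $\xi\in[0,\theta]$ with
$$\frac{f(1)-f(1+\xi)}{16}=\frac\eta{b_j}.$$
The ground energy plus $\mu W_j$ then equals $W_jD_x/b_j$ up to a constant. Consequently, up to a multiple of the identity,
$$\widetilde H_{j,x}=\mathcal O\Big(H_{j,x}+\tfrac18(a_1\nu_1+a_2\nu_2)\Big)\mathcal O^\dagger.\tag{15}$$
Here $\mathcal O$ is a unitary with $\|\mathcal O-I\|_{\rm op}\le\theta$. The operators $a_1,a_2$ are diagonal on the other qubits and take values in $[1,1+2\theta]$.

**The mediators reveal little.** Let $\tau_\beta$ be the Gibbs state of $(\nu_1+\nu_2)/8$, so that $\rho_{\widetilde H_0}(\beta)=\rho_{H_0}(\beta)\otimes\tau_\beta$. We claim that, for every $\beta\ge0$,
$$d_{\rm He}\big(\rho_{\widetilde H_{j,x}}(\beta),\ \rho_{H_{j,x}}(\beta)\otimes\tau_\beta\big)\le6\theta.\tag{16}$$
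Removing $\mathcal O$ from (15) changes the square root of the state by at most $2\theta$. What remains is diagonal. For each basis state $y$ of the other qubits, the square roots of its four Boltzmann weights are
$$e^{-\beta H_{j,x}(y)/2}\,\big(1,\ e^{-\beta a_1/16},\ e^{-\beta a_2/16},\ e^{-\beta(a_1+a_2)/16}\big).$$
For $r\ge0$, we have $e^{-r}-e^{-(1+2\theta)r}\le2\theta re^{-r}\le\theta$. Replacing $a_1,a_2$ by 1 therefore changes this vector by at most $\sqrt3\,\theta$ times its norm. Summing over $y$ and applying (2) bounds this second change by $4\theta$, which proves (16).

**Conclusion.** By (16) at $\beta=b_j$,
$$d_B(\widetilde H_0,\widetilde H_{j,x})\ge10\varepsilon-6\theta>2\varepsilon .$$
An $N$-copy learner thus tests $\widetilde H_0$ against the $\widetilde H_{j,x}$ with success probability $0.9$. If $N>1/(3600\theta^2)$, the theorem follows from the definition of $\theta$.

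Otherwise, run this test on the diagonal family, appending $\tau_\beta$ to each copy. By (16), each substituted copy has fidelity at least $1-18\theta^2$ with the original. Before each request, the learner's state is block diagonal in the requested $\beta$. Fidelity is additive over blocks, multiplicative over tensor products, and nondecreasing under channels. The two final states therefore have fidelity at least $(1-18\theta^2)^N$, and trace distance at most $6\theta\sqrt N\le0.1$.

We obtain a test for the diagonal family with success probability $0.8$. By (14), $N=\Omega(s^{3/2}/\varepsilon^2)$. ∎

## A Proof of Lemma 2.3

We propose a candidate, verify it on fresh copies, and repeat until a candidate passes. The proposal uses the pretty good measurement [HW94]. Its analysis bounds the error by the information in one further sample, in the spirit of [YB99].

**Proposing a candidate.** Fix a prior $\pi$ on $[M]$ and a number of copies $N$. Put
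$$\sigma_i=\pi_i\rho_i^{\otimes N},\qquad\Omega_N=\sum_i\pi_i\rho_i^{\otimes N},\qquad Y=\sum_i\sigma_i\otimes\sqrt{\rho_i}.$$
Measure with the operators $\Omega_N^{-1/2}\sigma_j\Omega_N^{-1/2}$. The expected affinity between the true and proposed states is
$$\bar A=\sum_{i,j}\operatorname{Tr}\big[\sigma_i\Omega_N^{-1/2}\sigma_j\Omega_N^{-1/2}\big]\operatorname{Tr}\big[\sqrt{\rho_i}\sqrt{\rho_j}\big]=\operatorname{Tr}\big[\big(Y(\Omega_N^{-1/2}\otimes I)\big)^2\big].$$

For Hermitian $X,X'$, the Araki–Lieb–Thirring inequality [Ara90] and the Lie product formula give $\operatorname{Tr}[(e^{X/2}e^{X'/2})^2]\ge\operatorname{Tr}e^{X+X'}$. Apply this, and then the Gibbs variational principle with trial state $\Omega_{N+1}$. Writing $S$ for entropy and $D$ for relative entropy, we get
$$\ln\bar A\ge\ln\operatorname{Tr}e^{2\ln Y-\ln\Omega_N\otimes I}\ge-2D(\Omega_{N+1}\|Y)+S(\Omega_N)-S(\Omega_{N+1}).$$
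Let $\bar S=\sum_i\pi_iS(\rho_i)$. Joint convexity and homogeneity of relative entropy give
$$D(\Omega_{N+1}\|Y)\le\sum_iD(\sigma_i\otimes\rho_i\,\|\,\sigma_i\otimes\sqrt{\rho_i})=-\bar S/2 .$$
Hence $\ln\bar A\ge-(\chi_{N+1}-\chi_N)$, where $\chi_N=S(\Omega_N)-N\bar S$ is the Holevo information.

The sequence $\chi_N$ starts at 0, is at most $\ln M$, and is concave by strong subadditivity. Therefore
$$\mathbb E\,d_{\rm He}^2=2(1-\bar A)\le2(\chi_{N+1}-\chi_N)\le\frac{2\ln M}{N+1}.$$
This holds for every prior. By the minimax theorem, a single measurement achieves the same bound for every $i$. With $N=\lceil16\ln M/\varepsilon^2\rceil$, its proposal is within $\varepsilon/2$ of the true state with probability at least $1/2$.

**Verifying a candidate.** Call an index *near* if its state is within $\varepsilon/2$ of the proposal, and *far* if it is more than $\varepsilon$ away. Every near–far pair satisfies $F^2\le A\le1-\varepsilon^2/8$.

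Let $P$ and $Q$ be the sums of $\rho_i^{\otimes N'}$ over near and far indices, respectively. Let $\Pi$ project onto the positive part of $P-Q$, and accept the proposal on outcome $\Pi$. By [ACM+07],
$$\operatorname{Tr}[P(I-\Pi)]+\operatorname{Tr}[Q\Pi]\le\operatorname{Tr}\sqrt P\sqrt Q\le\|\sqrt P\sqrt Q\|_{\rm tr}.$$
Write $P=XX^\dagger$ and $Q=X'X'^\dagger$, where $X,X'$ are block rows of the operators $\sqrt{\rho_i}^{\otimes N'}$. Then $\|\sqrt P\sqrt Q\|_{\rm tr}=\|X^\dagger X'\|_{\rm tr}$. The triangle inequality over blocks bounds this by $M^2e^{-N'\varepsilon^2/16}$.

So with $N'=O(\ln(2M/\delta)/\varepsilon^2)$, the test errs with probability at most $\delta/4$ on every near or far state. Each round then accepts with probability at least $1/4$, and accepts a bad proposal with probability at most $\delta/4$. The expected number of rounds is at most 4, and the total error probability is at most $\delta$. ∎
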